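\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PP}{(\mathrm{P})}
\newcommand{\DD}[1]{(\mathrm{D}_{#1})}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Reverse strong duality in convex infinite optimization: non-convex dual value functions and few multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

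\begin{abstract}
Consider a convex program on a locally convex space, and its Lagrangian dual with multipliers supported in the members of a given family $\cH$ of finite index sets. Dinh, Goberna, L\'opez and Volle obtained primal attainment and a zero duality gap under a recession condition, assuming the dual value function to be convex and quasicontinuous. We weaken quasicontinuity and replace convexity by a topological condition which is then necessary and sufficient. This condition is the first of a scale that governs unions of $k$ members of $\cH$. In particular, for a compact index space, $k$ multipliers suffice when the sets of violated constraints have at most $k$ components, all contractible, or more generally have rational cohomology of total dimension at most $k$, all in even degrees. The bound is sharp and independent of dimension, and the parity requirement cannot be dropped. A Farkas lemma and optimality conditions with $k$ multipliers follow.
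\end{abstract}

\section{Introduction}

In \cite{DGLV1,DGLV2}, Dinh, Goberna, L\'opez and Volle developed a duality theory in which the supports of the multipliers are prescribed. The primal problem is
\[
\PP\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T,
\]
where $f$ and the $f_t$ are proper convex functions on a locally convex space $X$. A non-empty family $\cH$ of non-empty finite subsets of $T$ determines the dual
\[
\DD{\cH}\qquad \sup_{H\in\cH,\ \mu\in\R_+^H}\ \inf_{x\in X}\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\},
\]
with $0\times(+\infty)=0$. The family $\mathcal F(T)$ of all such subsets gives the Lagrangian-Haar dual $(\mathrm D)$. The family $\cH_k$ of those with at most $k$ elements gives the dual with $k$ multipliers. The equality $\min\PP=\sup\DD{\cH}$, which includes attainment in $\PP$, is called \emph{$\cH$-reverse strong duality}.

The main result of \cite{DGLV2}, its Theorem 3.1, establishes this equality for a family covering $T$ under three assumptions: the dual value function $\varphi_{\cH}$ is convex, it is quasicontinuous, and the recession cone of $\PP$ is a linear subspace. Convexity is verified there in two cases. One is that of directed families, for which $\DD{\cH}$ has the same value as $(\mathrm D)$. The other is that of $\cH_1$, when $T$ is compact and convex and $f_t(x)$ is concave in $t$. It may fail for every $\cH_k$, even in a simple obstacle problem (Example \ref{ex:obstacle}).

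Theorem \ref{thm:main} below contains that result and does not require $\varphi_{\cH}$ to be convex. Its most concrete consequence, Corollary \ref{cor:k}, bounds the number of multipliers by the topology of the \emph{violation sets}
\begin{equation}\label{eq:V}
V_\varepsilon(x):=\{t\in T: f_t(x)\ge\varepsilon\},\qquad \varepsilon>0,
\end{equation}
at the points $x$ with $f(x)<\inf\PP$. If these sets have no rational cohomology in odd degrees and total Betti number at most $k$, then $k$ multipliers suffice. For semialgebraic data it is enough that the Euler characteristics of the non-empty ones take at most $k$ values, none of them zero.

Reverse strong duality for $(\mathrm D)$ itself goes back to \cite{Karney} in finite dimensions and to \cite{GLV} in general. The later papers \cite{GV,HKL,CHL} study other duals and relaxations, mainly under Slater-type conditions. As for the number of multipliers, Helly's theorem bounds it in terms of $\dim X$ \cite{Levin}. The topological Helly and Carath\'eodory theorems of \cite{GPPTW,BK} also depend on the ambient dimension. On an interval, small supports are classical for Chebyshev systems \cite{KS} and for games whose payoff has a higher derivative of constant sign \cite{Karlin}. Our main tool, Theorem \ref{thm:minimax}, is a minimax theorem on an arbitrary compact index space. For $k=1$ its cohomological part is a form of the minimax theorem that follows from the Eilenberg--Montgomery theorem \cite{EM,Debreu}. To our knowledge, the case $k\ge2$ and the part concerning Euler characteristics are new.

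Section 2 fixes the notation and proves this minimax theorem. Section 3 contains the duality results and the examples showing their sharpness. Sections 4 and 5 derive a Farkas lemma and optimality conditions.

\section{Preliminaries}

Throughout, $X$ is a real Hausdorff locally convex space, $T$ is a non-empty set, and $k\ge1$ is an integer. The dual $X^*$ carries the Mackey topology $\tau(X^*,X)$, so that its own dual is $X$. For $A\subset X^*$ we write $A^-$ and $A^\perp$ for the negative polar cone and the annihilator of $A$ in $X$. The symbols $\dom h$, $h^*$, $\partial h$, $h_\infty$ and $[h<r]$ stand for the domain, conjugate, subdifferential, recession function and strict sublevel sets of $h$. The class of proper convex lower semicontinuous functions is $\Gamma(X)$, and usc means upper semicontinuous. A function is \emph{weakly inf-locally compact} if all its sublevel sets $[h\le r]$ are weakly locally compact. Finally, $\Delta_m:=\{\theta\in\R^m_+:\sum_i\theta_i=1\}$.

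We shall use the following theorem of the alternative.

\begin{lemma}[\cite{FGH}]\label{lem:alt}
If finitely many real-valued convex functions on a non-empty convex set have a pointwise maximum which is everywhere at least $r\in\R$, then some convex combination of them is everywhere at least $r$.
\end{lemma}

\subsection{Relaxed Lagrange duality}

Let $E$ be the feasible set of $\PP$ and $\sol\PP$ its optimal set. We assume from now on that
\[
\{f;\ f_t,\,t\in T\}\subset\Gamma(X)\qquad\text{and}\qquad E\cap\dom f\neq\emptyset .
\]
The recession cone of $\PP$ is $\PP_\infty:=[f_\infty\le0]\cap\bigcap_{t\in T}[(f_t)_\infty\le0]$.

An \emph{$\cH$-Lagrangian} is a function $L=f+\sum_{t\in H}\mu_tf_t$ with $H\in\cH$ and $\mu\in\R^H_+$. It belongs to $\Gamma(X)$. We put
\[
\cH^{[k]}:=\{H_1\cup\dots\cup H_k: H_1,\dots,H_k\in\cH\},
\]
so that $\cH^{[1]}=\cH$ and $\cH_1^{[k]}=\cH_k$. A convex combination of $f$ and $k$ $\cH$-Lagrangians is an $\cH^{[k]}$-Lagrangian.

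The dual value function $\varphi_{\cH}$ is the infimum of the conjugates of all $\cH$-Lagrangians; thus $\sup\DD{\cH}=-\varphi_{\cH}(0)$. We denote its convex hull by $\psi_{\cH}$:
\[
\psi_{\cH}(x^*):=\inf\Big\{\sum_{i=1}^m\theta_i\varphi_{\cH}(x_i^*):\ m\ge1,\ \theta\in\Delta_m,\ x_i^*\in\dom\varphi_{\cH},\ \sum_{i=1}^m\theta_ix^*_i=x^*\Big\}.
\]
Suppose that $\cH$ is \emph{covering}, that is, its union is $T$. The supremum of the $\cH$-Lagrangians is then $f+\delta_E$, where $\delta_E$ is the indicator function of $E$. Hence $\psi_{\cH}$ is proper and, as in \cite{DGLV2},
\begin{equation}\label{eq:conj}
\psi_{\cH}^*=\varphi_{\cH}^*=f+\delta_E,\qquad (\dom\psi_{\cH})^-=\PP_\infty .
\end{equation}
For the last equality, fix $\bar x\in E\cap\dom f$. A vector $d$ belongs to either cone exactly when $(f+\delta_E)(\bar x+\lambda d)\le f(\bar x)$ for all $\lambda\ge0$.

\subsection{Spaces with even cohomology}

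We write $\check H^*$ for \v Cech cohomology with rational coefficients, $\tilde H^*$ for its reduced version, and $\check H^*_c$ for the version with compact supports. All compact and locally compact spaces are Hausdorff. A non-empty compact space is \emph{acyclic} if its reduced cohomology vanishes. We need four standard facts, for which see \cite[Chapter II]{Bredon}.

\begin{itemize}
\item[(F1)] If $B$ is a non-empty closed subset of a contractible compact space $Z$, then $\check H^j_c(Z\setminus B)\cong\tilde H^{j-1}(B)$ for all $j$.
\item[(F2)] For $U$ locally compact, the cross product $\check H_c^*(U)^{\otimes k}\to\check H^*_c(U^k)$ is an isomorphism. Exchanging two adjacent factors of degrees $i$ and $j$ introduces the sign $(-1)^{ij}$.
\item[(F3)] If a finite group acts on a locally compact space $U$, then $\check H_c^*$ of the orbit space is isomorphic to the invariant part of $\check H^*_c(U)$.
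\item[(F4)] (Vietoris--Begle) A continuous surjection between compact spaces with acyclic fibres induces an isomorphism in cohomology.
\end{itemize}

\begin{definition}
A compact space $Y$, possibly empty, is \emph{$k$-even} if $\check H^j(Y)=0$ for all odd $j$ and $\sum_j\dim\check H^j(Y)\le k$.
\end{definition}

Compact convex sets are $1$-even. A disjoint union of at most $k$ contractible compact spaces is $k$-even, and so is the complex projective space $\mathbb{CP}^{k-1}$.

Let $Y$ be compact and non-empty. The cone $cY$ is obtained from $[0,1]\times Y$ by collapsing $\{0\}\times Y$ to a point. We write $wy$ for the class of $(w,y)$ and identify $Y$ with the base $w=1$. The symmetric group $\mathfrak S_k$ permutes the factors of $(cY)^k$, and the \emph{symmetric join} of $Y$ is the compact space
\[
J_k(Y):=\big\{[w_1y_1,\dots,w_ky_k]\in (cY)^k/\mathfrak S_k:\ \max\nolimits_j w_j=1\big\}.
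\]
If $Y$ is closed in a compact space $S$, then $J_k(Y)$ is a closed subspace of $J_k(S)$. This model of the symmetric join is taken from \cite[Proposition 4.1]{KK}. The next lemma applies to it the usual computation for symmetric products \cite{Macdonald}.

\begin{lemma}\label{lem:join}
If $Y$ is non-empty and $k$-even, then $J_k(Y)$ is acyclic.
\end{lemma}

\begin{proof}
Let $U:=cY\setminus Y$. By (F1), the space $W:=\check H_c^*(U)$ is concentrated in odd degrees and has dimension at most $k-1$. By (F2), the invariant part of $\check H^*_c(U^k)$ consists of the alternating tensors in $W^{\otimes k}$, and so it is zero. By (F3), $\check H_c^*(U^k/\mathfrak S_k)=0$. Now $U^k/\mathfrak S_k$ is the complement of $J_k(Y)$ in $(cY)^k/\mathfrak S_k$. The latter space is compact, and it is contracted by scaling all the $w_j$ to $0$. A second application of (F1) ends the proof.
\end{proof}

We shall also use integration with respect to the Euler characteristic; see \cite{Viro} and \cite[Chapter 4]{vdD}. There is an integer-valued function $\chi$ on semialgebraic sets which is additive on finite partitions and multiplicative on products. It is the usual Euler characteristic on compact sets, and it equals $(-1)^d$ on non-empty open convex subsets of $\R^d$. If $A$, $B$ and $Z\subset A\times B$ are semialgebraic, with fibres $Z_a\subset B$, then the sets $A_n:=\{a\in A:\chi(Z_a)=n\}$ form a finite semialgebraic partition of $A$, and
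\begin{equation}\label{eq:fubini}
\chi(Z)=\sum_n n\,\chi(A_n).
\end{equation}

\begin{definition}
A set $I\subset\mathbb Z$ is \emph{$k$-admissible} if some polynomial $p$ with rational coefficients and degree at most $k$ satisfies $p(I)\subset\mathbb Z$ and $p(0)\notin\mathbb Z$.
\end{definition}

Any set $I$ of at most $k$ non-zero integers is $k$-admissible: take $p(u)=\frac12\prod_{n\in I}(1-u/n)$. The set of all odd integers is $1$-admissible: take $p(u)=(u-1)/2$.

\subsection{A minimax theorem with $k$ indices}

Let $C$ be a convex set and $S$ a non-empty compact space. By a \emph{kernel} we mean a function $g:C\times S\to\R$ which is convex in its first variable and usc in its second. We call $g$ \emph{tame} if $S$ is a semialgebraic subset of a Euclidean space and, for all $x_1,\dots,x_m\in C$, the function $(\theta,s)\mapsto g(\sum_i\theta_ix_i,s)$ is semialgebraic on $\Delta_m\times S$. No topology on $C$ is involved.

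\begin{theorem}[Minimax with $k$ indices]\label{thm:minimax}
Let $g$ be a kernel on $C\times S$ and let $r\in\R$. Suppose that $S(x):=\{s\in S:g(x,s)\ge r\}$ is non-empty for every $x\in C$, and that one of the following conditions holds:

$(\alpha)$ $S(x)$ is $k$-even for every $x\in C$;

$(\beta)$ $g$ is tame and $\{\chi(S(x)):x\in C\}$ is $k$-admissible.

\noindent Then there exist $s_1,\dots,s_k\in S$ such that $\max_{j}g(x,s_j)\ge r$ for all $x\in C$.
\end{theorem}

\begin{proof}
Suppose not. Then the open sets $(S\setminus S(x))^k$, $x\in C$, cover $S^k$. By compactness there are $x_1,\dots,x_m\in C$ such that
\begin{equation}\label{eq:cover}
\forall (s_1,\dots,s_k)\in S^k\quad\exists i\le m:\quad \max_j g(x_i,s_j)<r .
\end{equation}
Since $S(x_1)\ne\emptyset$, we have $m\ge2$. Put $\Delta:=\Delta_m$, $x_\theta:=\sum_i\theta_ix_i$, and
\[
G:=\{(\theta,s)\in\Delta\times S: s\in S(x_\theta)\}.
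\]

We first check that $G$ is closed. Let $g(x_{\theta^0},s^0)<r'<r$, and let $U$ be a neighbourhood of $s^0$ on which $g(x_{\theta^0},\cdot)<r'$. The number $M:=\max_{i,s}g(x_i,s)$ is finite. Choose $\eta\in\,]0,1[$ with $(1-\eta)r'+\eta M<r$. The set
\[
O:=(1-\eta)\theta^0+\eta\Delta=\{\theta\in\Delta:\theta_i\ge(1-\eta)\theta_i^0\text{ for all }i\}
\]
is a neighbourhood of $\theta^0$ in $\Delta$. By convexity, $g(x_\theta,s)<r$ on $O\times U$. So $G$ is closed.

\smallskip
\emph{Case $(\alpha)$.} Let $N_i$ be the set of those $[w_1s_1,\dots,w_ks_k]\in J_k(S)$ for which some $j$ satisfies both $w_j=1$ and $s_j\in S(x_i)$. The sets $N_1,\dots,N_m$ are compact, and by \eqref{eq:cover} their complements cover $J_k(S)$. A partition of unity gives a continuous map $q:J_k(S)\to\Delta$ with
\begin{equation}\label{eq:q}
q_i(z)>0\ \Longrightarrow\ z\notin N_i .
\end{equation}
Consider
\[
\Omega:=\{(\theta,z)\in\Delta\times J_k(S): z\in J_k(S(x_\theta))\}.
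\]
This space is compact. Indeed, it is a continuous image of the compact set of all $(\theta,s_1,\dots,s_k,w)$ such that $(\theta,s_j)\in G$ for every $j$, $w\in[0,1]^k$ and $\max_jw_j=1$. Define $\pi,\kappa:\Omega\to\Delta$ by $\pi(\theta,z):=\theta$ and $\kappa(\theta,z):=q(z)$. By Lemma \ref{lem:join}, $\pi$ is a surjection with acyclic fibres. So $\Omega$ is acyclic, by (F4).

We claim that $\pi$ and $\kappa$ agree at some point. This is the coincidence principle of \cite{EM}, whose short proof we include. Identify $\Delta$, by a homeomorphism, with the Euclidean unit ball of $\R^{m-1}$, and let $\Sigma$ be its boundary sphere. If the claim fails, let $\rho(\omega)$ be the last point of the ball on the ray from $\kappa(\omega)$ through $\pi(\omega)$. Then $\rho:\Omega\to\Sigma$ is continuous and equals $\pi$ on $\Omega_0:=\pi^{-1}(\Sigma)$. The homomorphism $\tilde H^{m-2}(\Sigma)\to\tilde H^{m-2}(\Omega_0)$ induced by $\pi$ therefore factors through $\tilde H^{m-2}(\Omega)=0$. But it is an isomorphism by (F4), and $\tilde H^{m-2}(\Sigma)\neq0$. The claim follows.

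Take $(\theta,z)\in\Omega$ with $\theta=q(z)$. Write $z=[w_1s_1,\dots,w_ks_k]$ and choose $j$ with $w_j=1$. Then $s_j\in S(x_\theta)$, while \eqref{eq:q} gives $s_j\notin S(x_i)$ whenever $\theta_i>0$. We reach the contradiction
\[
r\le g(x_\theta,s_j)\le\sum_i\theta_i\,g(x_i,s_j)<r .
\]

\smallskip
\emph{Case $(\beta)$.} Let $\Delta^\circ$ be the relative interior of $\Delta$ and let $e:=\chi(S)$. The sets $A_n:=\{\theta\in\Delta^\circ:\chi(S(x_\theta))=n\}$ form a finite semialgebraic partition of $\Delta^\circ$. For $1\le l\le k$, put
\[
Z_l:=\{(\theta,s_1,\dots,s_l)\in\Delta^\circ\times S^l:\ g(x_\theta,s_j)<r\text{ for }j=1,\dots,l\}.
\]
For fixed $s_1,\dots,s_l$, these inequalities define a convex subset of $\Delta$. It is relatively open because $G$ is closed, and it is non-empty by \eqref{eq:cover}. Its intersection with $\Delta^\circ$ is thus a non-empty open convex subset of an affine space of dimension $m-1$. Projecting $Z_l$ to $S^l$, we get $\chi(Z_l)=(-1)^{m-1}e^l$ from \eqref{eq:fubini}. On the other hand, the fibre of $Z_l$ over $\theta\in A_n$ is $(S\setminus S(x_\theta))^l$, whose Euler characteristic is $(e-n)^l$. Hence
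\[
\sum_n\chi(A_n)(e-n)^l=(-1)^{m-1}e^l .
\]
Also $\sum_n\chi(A_n)=\chi(\Delta^\circ)=(-1)^{m-1}$. The polynomials $1,e-u,\dots,(e-u)^k$ span those of degree at most $k$, so every such polynomial $p$ satisfies
\[
\sum_n\chi(A_n)\,p(n)=(-1)^{m-1}p(0).
\]
For the polynomial supplied by admissibility, the left side is an integer and the right side is not. This contradiction completes the proof.
\end{proof}

\section{$\cH$-reverse strong duality}

Let $\mathcal M_{\cH}$ be the set of affine functions $\langle x^*,\cdot\rangle-\alpha$ with $x^*\in X^*$ and $\varphi_{\cH}(x^*)<\alpha<+\infty$. Each of them lies below some $\cH$-Lagrangian. Convexity of $\varphi_{\cH}$ means that finitely many members of $\mathcal M_{\cH}$ can always be joined within $\mathcal M_{\cH}$ by their convex combinations. We allow them to be joined by a much more general compact family.

\begin{definition}\label{def:Ck}
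An \emph{$\cH$-kernel} is a kernel $g$ on $(\dom f)\times S$, for some non-empty compact space $S$, such that each $g(\cdot,s)$ lies below some $\cH$-Lagrangian on $\dom f$.

The family $\cH$ satisfies \emph{condition $(\mathrm C_k)$} if, for every real $r<\inf\PP$ and all $a_1,\dots,a_m\in\mathcal M_{\cH}$, there is an $\cH$-kernel $g$ with the following property: for each $x\in[f<r]$, the set $\{s\in S:g(x,s)\ge r\}$ is $k$-even, and it is non-empty if $\max_ia_i(x)\ge r$.
\end{definition}

The next lemma gives two ways of checking this condition. The second uses the violation sets \eqref{eq:V} and the following assumption, which also appears in \cite[Corollary 3.1]{DGLV2}:

\medskip
(a) $\dom f\subset\bigcap_{t\in T}\dom f_t$.

\begin{lemma}\label{lem:criteria}
$\mathrm{(i)}$ If $\varphi_{\cH}$ is convex, then $\cH$ satisfies $(\mathrm C_1)$.

$\mathrm{(ii)}$ Assume $\mathrm{(a)}$. Suppose that every finite subset of $T$ lies in a set $S\subset T$ with a compact topology such that $t\mapsto f_t(x)$ is usc on $S$ for all $x\in\dom f$, and $S\cap V_\varepsilon(x)$ is $k$-even whenever $\varepsilon>0$ and $f(x)<\inf\PP$. Then $\cH_1$ satisfies $(\mathrm C_k)$.
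\end{lemma}

\begin{proof}
Fix $r$ and $a_1,\dots,a_m$ as in Definition \ref{def:Ck}.

(i) The set $\mathcal M_{\cH}$ is convex, so $g(x,s):=\sum_is_ia_i(x)$ is an $\cH$-kernel with $S=\Delta_m$. The set $\{s:g(x,s)\ge r\}$ is compact and convex, and it contains the $i$-th vertex if $a_i(x)\ge r$.

(ii) Choose $t_i\in T$ and $\mu_i\ge0$ with $a_i\le f+\mu_if_{t_i}$. Take a set $S\supset\{t_1,\dots,t_m\}$ as in the statement and a number $\mu>\max_i\mu_i$. Then $g(x,t):=f(x)+\mu f_t(x)$ is an $\cH_1$-kernel on $(\dom f)\times S$. If $f(x)<r$, we have $\{t\in S:g(x,t)\ge r\}=S\cap V_\varepsilon(x)$ with $\varepsilon=(r-f(x))/\mu>0$. If also $a_i(x)\ge r$, then $f_{t_i}(x)>0$, whence $g(x,t_i)\ge a_i(x)\ge r$.
\end{proof}

We now turn to the continuity assumption.

\begin{definition}
A proper convex function $\psi$ on $X^*$ is \emph{relatively continuous} if $\aff\dom\psi$ is closed and $\psi$ is bounded above on a non-empty relatively open subset of $\aff\dom\psi$.
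\end{definition}

For proper convex functions, the quasicontinuity of \cite[Definition 3.2]{DGLV2} amounts to relative continuity together with finite codimension of $\aff\dom\psi$. Both are automatic when $\dim X<\infty$. The following lemma is a variant of standard interiority criteria (compare \cite[Section 2.7]{Zalinescu} and \cite[Lemma 3.4]{DGLV2}). It shows that finite codimension is not needed.

\begin{lemma}\label{lem:subdiff}
Let $\psi$ be relatively continuous, and suppose that $N:=(\dom\psi)^-$ is a linear subspace. Then $\partial\psi(0)=K+N$ for some non-empty weakly compact convex set $K\subset X$.
\end{lemma}

\begin{proof}
Let $A:=\aff\dom\psi$, and let $W\ne\emptyset$ be the interior of $\dom\psi$ in $A$. The restriction $\psi|_A$ is continuous on $W$. Since $N=-N$, we have $N=A^\perp$.

If $0\notin A$, separation gives $d\in X$ which is negative on $A$. Then $d\in N\setminus A^\perp$, which is impossible. So $A$ is a linear subspace. If $0\notin W$, some continuous linear functional on $A$ is negative on $W$, and hence non-positive on $\dom\psi\subset\overline W$. Extending it to $X^*$, we again get an element of $N\setminus A^\perp$. Therefore $\psi|_A$ is finite and continuous at $0$. It has a subgradient there, and any continuous linear extension of it belongs to $\partial\psi(0)$. Thus $\partial\psi(0)\ne\emptyset$, and clearly $\partial\psi(0)+N=\partial\psi(0)$.

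By the definition of the Mackey topology, there is a weakly compact absolutely convex set $B\subset X$, with support function $\sigma_B$, such that $\psi\le\psi(0)+1$ on $A\cap[\sigma_B\le1]$. Let $x\in\partial\psi(0)$. Then $\langle\cdot,x\rangle\le1$ on that set, so $\langle\cdot,x\rangle\le\sigma_B$ on $A$. The Hahn--Banach theorem gives $y\in X$ which agrees with $x$ on $A$ and satisfies $\langle\cdot,y\rangle\le\sigma_B$ on $X^*$. This means that $x-y\in N$ and $y\in B$. We may therefore take $K:=B\cap\partial\psi(0)$.
\end{proof}

\begin{theorem}[Reverse strong duality without convexity of $\varphi_{\cH}$]\label{thm:main}
Suppose that $\cH$ is covering, $\psi_{\cH}$ is relatively continuous, and $\PP_\infty$ is a linear subspace. Then $\sol\PP$ is the sum of $\PP_\infty$ and a non-empty weakly compact convex set, and the following statements hold.

$\mathrm{(i)}$ $\min\PP=\sup\DD{\cH}$ if and only if $\cH$ satisfies $(\mathrm C_1)$.

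$\mathrm{(ii)}$ For every $k$, condition $(\mathrm C_k)$ implies
\begin{equation}\label{eq:main}
\min\PP=\sup\DD{\cH^{[k]}}\in\R .
\end{equation}
Under $\mathrm{(a)}$, it is equivalent to \eqref{eq:main}.
\end{theorem}

\begin{proof}
By \eqref{eq:conj} and Lemma \ref{lem:subdiff}, $\partial\psi_{\cH}(0)=K+\PP_\infty$ with $K$ non-empty, weakly compact and convex. By \eqref{eq:conj} and the Fenchel inequality, $f+\delta_E\ge-\psi_{\cH}(0)$, with equality exactly on $\partial\psi_{\cH}(0)$. Hence
\begin{equation}\label{eq:psi0}
\min\PP=-\psi_{\cH}(0)\in\R,\qquad \sol\PP=K+\PP_\infty .
\end{equation}

Assume $(\mathrm C_k)$ and fix a real $r<\min\PP$. Since $\psi_{\cH}(0)<-r$, there are $\theta\in\Delta_m$, $x_i^*\in X^*$ and real numbers $\alpha_i>\varphi_{\cH}(x_i^*)$ such that
\[
\sum_i\theta_ix_i^*=0,\qquad \sum_i\theta_i\alpha_i=-r .
\]
The functions $a_i:=\langle x_i^*,\cdot\rangle-\alpha_i$ belong to $\mathcal M_{\cH}$ and satisfy $\sum_i\theta_ia_i\equiv r$. So $\max_ia_i\ge r$ on $X$. For the $\cH$-kernel $g$ given by $(\mathrm C_k)$, the set $\{s:g(x,s)\ge r\}$ is therefore non-empty and $k$-even for every $x$ in the convex set $C:=[f<r]$. Theorem \ref{thm:minimax} provides $s_1,\dots,s_k$ with $\max_jg(\cdot,s_j)\ge r$ on $C$. It follows that
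\[
\max\{f(x),g(x,s_1),\dots,g(x,s_k)\}\ge r\qquad\text{for all }x\in\dom f .
\]
By Lemma \ref{lem:alt}, some convex combination $\beta_0f+\sum_{j=1}^k\beta_jg(\cdot,s_j)$ is at least $r$ on $\dom f$. Choose $\cH$-Lagrangians $L_j\ge g(\cdot,s_j)$. Then $L:=\beta_0f+\sum_j\beta_jL_j$ is an $\cH^{[k]}$-Lagrangian, which is at least $r$ on $\dom f$ and equals $+\infty$ elsewhere. Thus $\sup\DD{\cH^{[k]}}\ge r$. Letting $r\uparrow\min\PP$ and using weak duality, we get \eqref{eq:main}.

The converse implications are elementary. Assume \eqref{eq:main} and let $r<\min\PP$, so that some $\cH^{[k]}$-Lagrangian $L$ is at least $r$ on $X$. If $k=1$, take for $S$ a single point and put $g\equiv r$. If (a) holds, write $L$ as the arithmetic mean of $\cH$-Lagrangians $L_1,\dots,L_k$, which are finite on $\dom f$, and take $S:=\{1,\dots,k\}$ and $g(x,j):=L_j(x)$. In both cases $g$ is an $\cH$-kernel, and each set $\{s:g(x,s)\ge r\}$ is non-empty with at most $k$ points. So $(\mathrm C_k)$ holds.
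\end{proof}

\begin{remark}\rm
Theorem \ref{thm:main} contains \cite[Theorem 3.1]{DGLV2}. If $\varphi_{\cH}$ is convex and quasicontinuous, then $\psi_{\cH}=\varphi_{\cH}$ is relatively continuous, $(\mathrm C_1)$ holds by Lemma \ref{lem:criteria}(i), and the subspace $\PP_\infty=(\dom\varphi_{\cH})^\perp$ is finite dimensional. Example \ref{ex:obstacle} shows that the extension is strict already for $k=1$. The recession assumption has been kept because the conclusion forces it: $\PP_\infty$ is the recession cone of $\sol\PP$ when this set is non-empty, so it is a subspace whenever $\sol\PP$ is the sum of a non-empty weakly compact set and a closed subspace.
\end{remark}

Theorem \ref{thm:main} and Lemma \ref{lem:criteria}(ii) give $\cH_k$-reverse strong duality for index spaces that need not be compact. For compact ones we can say more. Put $F:=\sup_{t\in T}f_t\in\Gamma(X)$ and consider the following conditions.

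\begin{itemize}
\item[(b)] $T$ is a compact space and $t\mapsto f_t(x)$ is usc for every $x\in\dom f$.
\item[(c)] $V_\varepsilon(x)$ is $k$-even whenever $\varepsilon>0$ and $f(x)<\inf\PP$.
\item[(c$'$)] The kernels $(x,t)\mapsto f(x)$ and $(x,t)\mapsto f_t(x)$ on $(\dom f)\times T$ are tame, and the Euler characteristics of the non-empty sets $V_\varepsilon(x)$ with $\varepsilon>0$ and $f(x)<\inf\PP$ form a $k$-admissible set.
\end{itemize}

Under (a) and (b), the supremum defining $F(x)$ is finite and attained for each $x\in\dom f$.

\begin{proposition}[Reduction to $k$ multipliers]\label{prop:red}
Assume $\mathrm{(a)}$, $\mathrm{(b)}$, and either $\mathrm{(c)}$ or $\mathrm{(c')}$. For every $\nu\ge0$ there exist $H\in\cH_k$ and $\mu\in\R_+^H$ such that $\sum_{t\in H}\mu_t\le\nu$ and
\[
\inf_X\Big(f+\sum_{t\in H}\mu_tf_t\Big)\ge\inf_X(f+\nu F).
\]
Consequently,
\begin{equation}\label{eq:red}
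\sup\DD{\cH_k}=\sup(\mathrm D)=\sup_{\nu\ge0}\inf_X(f+\nu F).
\end{equation}
\end{proposition}

\begin{proof}
Let $r:=\inf_X(f+\nu F)$, so that $r\le\inf\PP<+\infty$. If $\nu=0$ or $r=-\infty$, take $\mu=0$. Otherwise put $g(x,t):=f(x)+\nu f_t(x)$. For $x\in[f<r]$, the set $\{t:g(x,t)\ge r\}$ equals $V_\varepsilon(x)$ with $\varepsilon=(r-f(x))/\nu$. It is non-empty, as it contains every index at which $F(x)$ is attained. Theorem \ref{thm:minimax} gives $t_1,\dots,t_k$ such that the maximum of $f$ and the functions $f+\nu f_{t_j}$ is at least $r$ on $\dom f$. Lemma \ref{lem:alt} then yields the required multipliers. For \eqref{eq:red}, it remains to observe that a Lagrangian whose multipliers add up to $\nu$ lies below $f+\nu F$.
\end{proof}

The last member of \eqref{eq:red} is the value of the sup-dual considered in \cite{GV}.

\begin{corollary}[$\cH_k$-reverse strong duality]\label{cor:k}
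Assume $\mathrm{(a)}$, $\mathrm{(b)}$, either $\mathrm{(c)}$ or $\mathrm{(c')}$, and

$\mathrm{(d)}$ $\varphi_{\mathcal F(T)}$ is relatively continuous, or $f+\bar\nu F$ is weakly inf-locally compact for some $\bar\nu\ge0$;

$\mathrm{(e)}$ $\PP_\infty$ is a linear subspace.

\noindent Then
\[
\min\PP=\sup_{t_1,\dots,t_k\in T,\ \mu\in\R^k_+}\ \inf_{x\in X}\Big\{f(x)+\sum_{j=1}^k\mu_jf_{t_j}(x)\Big\}\in\R .
\]
\end{corollary}

\begin{proof}
The functions $\varphi_{\mathcal F(T)}$ and $\phi:=\inf_{\nu\ge0}(f+\nu F)^*$ are convex, being infima over the multipliers of jointly convex functions. Under the first alternative in (d), formula \eqref{eq:psi0} for $\cH=\mathcal F(T)$ gives $\min\PP=\sup(\mathrm D)\in\R$.

For the second alternative we use two known facts, recalled with references in \cite[Lemmas 3.2 and 3.3]{DGLV2}. The conjugate of a weakly inf-locally compact member of $\Gamma(X)$ is quasicontinuous, and so is every convex function lying below a quasicontinuous convex function. Hence $\phi$ is quasicontinuous. It is the dual value function of the problem with the single constraint $F\le0$, which has the same feasible set and recession cone as $\PP$. So \eqref{eq:psi0} gives $\min\PP=-\phi(0)\in\R$.

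In both cases the conclusion follows from \eqref{eq:red}.
\end{proof}

\begin{remark}\rm
If $T$ is compact and convex and $t\mapsto f_t(x)$ is usc and quasiconcave, then (c) holds with $k=1$. Moreover, $f+\bar\nu F$ is weakly inf-locally compact as soon as one of the functions $f+\bar\nu f_t$ is. Thus \cite[Corollary 3.1]{DGLV2} is a special case of Corollary \ref{cor:k}. For tame data, (c$'$) shows that one multiplier is enough as soon as all the non-empty violation sets have odd Euler characteristic. Condition (d) always holds when $\dim X<\infty$.
\end{remark}

The first two examples use the following observation. If $u\in C^{2k}[0,1]$ and $u^{(2k)}\le0$, then each set $[u\ge\varepsilon]$ has at most $k$ components, and so it is $k$-even. Otherwise there would be points $z_0<\dots<z_{2k}$ with $u(z_i)\ge\varepsilon$ for even $i$ and $u(z_i)<\varepsilon$ for odd $i$. The divided difference of $u-\varepsilon$ at these points would be positive, although it equals $u^{(2k)}(\xi)/(2k)!$ for some $\xi$.

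\begin{example}\label{ex:obstacle}\rm
Let $X$ be the Sobolev space $W^{2k+1,2}(0,1)$ with its usual Hilbert norm, and let $c>0$ satisfy $\|x^{(2k)}\|_\infty\le c\|x\|$ on $X$. Take $b\in C^{2k}[0,1]$ with $\max b=1$ and $b^{(2k)}\le-c$, for instance $b(t)=1-c(t-\frac12)^{2k}$. Consider the obstacle problem
\[
\PP\qquad\inf\|x\|\quad\text{s.t.}\quad b(t)-x(t)\le0,\ t\in[0,1].
\]
The constant $1$ is feasible, so $\inf\PP\le1$. If $\|x\|<1$, then $(b-x)^{(2k)}\le0$. Hence (c) holds, and $\cH_1$ satisfies $(\mathrm C_k)$ by Lemma \ref{lem:criteria}(ii). The norm has weakly compact sublevel sets and $\PP_\infty=\{0\}$. Corollary \ref{cor:k} gives $\min\PP=\sup\DD{\cH_k}$.

However, no function $\varphi_{\cH_m}$, $m\ge1$, is convex, so that \cite[Theorem 3.1]{DGLV2} applies to none of these families. Let $e_t\in X^*$ be the evaluation at $t$, and let $Q_m$ be the set of non-negative combinations of at most $m$ evaluations. Then $\dom\varphi_{\cH_m}=B_{X^*}-Q_m$, where $B_{X^*}$ is the closed unit ball. Fix distinct points $s_0,\dots,s_m$ and put $y^*:=\sum_ie_{s_i}$. A convex domain would contain $-Ry^*$ for every $R>0$. For $t_1,\dots,t_m\in[0,1]$, the polynomial $q(s):=\prod_j(s-t_j)^2$ is annihilated by every $e_{t_j}$, while $\langle y^*,q\rangle>0$. By compactness, $\langle y^*,q\rangle\ge\gamma\|q\|$ with $\gamma>0$ independent of the $t_j$. The distance from $Ry^*$ to $Q_m$ is therefore at least $R\gamma$, and $-Ry^*\notin\dom\varphi_{\cH_m}$ for $R>1/\gamma$.
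\end{example}

\begin{example}\rm
The number $k$ in Corollary \ref{cor:k} cannot be lowered. Let $k\ge2$, let $X$ be the space of real polynomials of degree at most $2k-1$, and consider
\[
\PP\qquad\inf\ -\int_0^1x(s)\,ds\quad\text{s.t.}\quad x(t)\le0,\ t\in[0,1].
\]
Conditions (a), (b), (c), (d) and (e) hold, and $\min\PP=\sup\DD{\cH_k}=0$. Here Proposition \ref{prop:red} with $\nu=1$ recovers the existence of the Gauss quadrature rule with $k$ nodes. If $H\in\cH_{k-1}$, every Lagrangian supported in $H$ tends to $-\infty$ along the positive multiples of $\prod_{t\in H}(s-t)^2$. So $\sup\DD{\cH_{k-1}}=-\infty$.
\end{example}

\begin{example}\rm
Odd cohomology cannot be allowed. Let $n\ge2$, let $\mathbb K$ be $\R$ or $\mathbb C$, and let $X$ be the real space of self-adjoint $n\times n$ matrices over $\mathbb K$. Let $T\cong\mathbb{KP}^{n-1}$ be the set of orthogonal projections of rank one, and consider
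\[
\PP\qquad\inf\ -\tr x\quad\text{s.t.}\quad\tr(xt)\le0,\ t\in T .
\]
The data are tame, (a), (b), (d) and (e) hold, and $\min\PP=0$. A Lagrangian is bounded below only if $\sum_t\mu_t\,t$ is the identity matrix. Hence $\sup\DD{\cH_{n-1}}=-\infty$.

Suppose that $x$ has exactly $j$ eigenvalues in $[\varepsilon,+\infty[$, counted with multiplicity. Write $v=v_++v_-$, where $v_+$ lies in the sum of the corresponding eigenspaces and $v_-$ in its orthogonal complement. If $j=0$, then $V_\varepsilon(x)$ is empty. Otherwise the maps $v\mapsto v_++\lambda v_-$, $0\le\lambda\le1$, induce a deformation retraction of $V_\varepsilon(x)$ onto $\mathbb{KP}^{j-1}$.

For $\mathbb K=\mathbb C$, the non-empty violation sets are thus connected and $n$-even, and $n$ multipliers are needed. So the higher even Betti numbers must be counted in (c). For $\mathbb K=\R$, they have the rational cohomology of a point or of an odd-dimensional sphere. Their total Betti number is at most $2$ and their Euler characteristic is $1$ or $0$, yet $n$ multipliers are still needed. No bound survives if one odd class is admitted in (c), or the value $0$ in (c$'$).
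\end{example}

\section{$\cH_k$-Farkas lemma}

The next result extends \cite[Proposition 4.1]{DGLV2}, which treats one multiplier and constraints that are concave in the index. Neither its proof nor that of Proposition \ref{prop:red} uses the lower semicontinuity of the data.

\begin{proposition}[$\cH_k$-Farkas lemma]\label{prop:farkas}
Assume $\mathrm{(a)}$, $\mathrm{(b)}$, and either $\mathrm{(c)}$ or $\mathrm{(c')}$. Suppose that
\begin{equation}\label{eq:slater}
\text{some }x_0\in\dom f\text{ satisfies }f_t(x_0)<0\text{ for all }t\in T .
\end{equation}
Let $\alpha\in\R$. Then $f\ge\alpha$ on $E$ if and only if there are $H\in\cH_k$ and $\mu\in\R^H_+$ such that $f+\sum_{t\in H}\mu_tf_t\ge\alpha$ on $X$.
\end{proposition}

\begin{proof}
Sufficiency is clear. If $f\ge\alpha$ on $E$, then $\max\{f-\alpha,F\}\ge0$ on $\dom f$. By Lemma \ref{lem:alt}, $\beta(f-\alpha)+(1-\beta)F\ge0$ on $\dom f$ for some $\beta\in[0,1]$. Since $F(x_0)$ is attained, it is negative, and so $\beta>0$. Apply Proposition \ref{prop:red} with $\nu=(1-\beta)/\beta$.
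\end{proof}

\section{$\cH_k$-optimality conditions}

Given $\bar x\in E\cap\dom f$, $H\in\mathcal F(T)$ and $\mu\in\R^H_+$, consider the KKT conditions
\begin{equation}\label{eq:kkt}
0\in\partial\Big(f+\sum_{t\in H}\mu_tf_t\Big)(\bar x),\qquad\mu_tf_t(\bar x)=0\ \text{ for all }t\in H .
\end{equation}

\begin{theorem}[KKT conditions with $k$ multipliers]
Assume $\mathrm{(a)}$, $\mathrm{(b)}$, and either $\mathrm{(c)}$ or $\mathrm{(c')}$, and let $\bar x\in E\cap\dom f$.

$\mathrm{(i)}$ If \eqref{eq:kkt} holds for some pair $(H,\mu)$, then it holds for a pair with $H\in\cH_k$ whose multipliers have no larger sum.

$\mathrm{(ii)}$ Under \eqref{eq:slater}, $\bar x\in\sol\PP$ if and only if \eqref{eq:kkt} holds for some $H\in\cH_k$ and $\mu\in\R^H_+$.
\end{theorem}

\begin{proof}
The Lagrangian $L$ of a pair $(H,\mu)$ satisfies $L(\bar x)\le f(\bar x)$, with equality exactly when the complementarity conditions hold. Hence \eqref{eq:kkt} is equivalent to $\inf_XL\ge f(\bar x)$, as in \cite[Theorem 5.1]{DGLV2}. For (i), put $\nu:=\sum_{t\in H}\mu_t$. Then $\inf_X(f+\nu F)\ge\inf_XL\ge f(\bar x)$, and Proposition \ref{prop:red} gives the new pair. Statement (ii) is Proposition \ref{prop:farkas} with $\alpha=f(\bar x)$.
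\end{proof}

\end{document}
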